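# Differentially Private Centroid Sets in High-Dimensional Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centroid set contains a near-optimal center for *every* subset of a dataset. We ask whether one can be released under differential privacy in high dimensions, and show that it can. For fixed $\eta>0$, a polynomial-time algorithm outputs $n^{O(1/\eta)}$ candidates that serve every subset $S$ of at least $K$ points with loss ratio $1+\eta+K/|S|$, up to an additive $O(1/n)$. Here $K=\tilde O(d/\epsilon)$ under pure privacy and $K=\tilde O(\sqrt{d\log(1/\delta)}/\epsilon)$ under approximate privacy. The exponent of the size is optimal up to a constant factor. In high dimensions, $K$ is optimal up to logarithmic factors.

## 1. Related Work and Main Result

A dataset $X$ consists of at most $n$ points $x_i$ in the unit ball of $\mathbb R^d$, where $n\ge2$ is public. Neighboring datasets differ by adding or removing one point. A subset $S$ with mean $\mu_S$ and variance $\sigma_S^2=\frac1{|S|}\sum_{i\in S}\|x_i-\mu_S\|^2$ has loss
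$$\mathcal L(S,c)=\sum_{i\in S}\|x_i-c\|^2=|S|\left(\sigma_S^2+\|c-\mu_S\|^2\right).$$
A probability vector $w$ on the data is *$m$-spread* if every $w_i\le1/m$. Its mean and variance are $\mu_w$ and $\sigma_w^2$. We write $\mathsf{avg}_h(Y)$ for the set of averages of $h$ points of $Y$, with repetition allowed.

**Non-Private Centroid Sets:** Matoušek (2000) built a set that approximates the centroid of every possible cluster, with size exponential in $d$. In high dimensions one uses Maurey's sampling argument instead (Inaba et al., 1994; Kumar et al., 2010):

> (Sampling) The average of $h$ independent draws from a distribution of variance $\sigma^2$ has expected squared distance $\sigma^2/h$ from its mean.

Thus $\mathsf{avg}_h(X)$ serves every subset with ratio $1+1/h$. One such set works for all numbers of clusters and all constraints on the clusters.

**Private Candidate Sets:** Balcan et al. (2017) observed that both constructions resist privatization. They settled for a set with ratio $O(\log^3n)$ for one optimal clustering, in a random projection of the data. Kaplan & Stemmer (2018) obtained a constant ratio. Ghazi et al. (2020) reached $1+\eta$ with a set of size exponential in the dimension. To get near-optimal ratios in high dimensions, they and Dupré la Tour et al. (2024) project first and then recover the centers of a single partition. Private list-decodable mean estimation (arXiv:2612.34609) has a different goal, namely a short list for one planted mean.

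**Our Result:** Can a private list keep the original guarantee for all subsets, with polynomial size and in the original space? To our knowledge this has not been asked, and no such list was known for any ratio below 2. We show that $X$ can be replaced by a private set $Y$ in the sampling construction.

Let $D=d$ if $\delta=0$, and $D=\sqrt{d\log(1/\delta)}$ otherwise. The notation $\tilde O$ hides powers of $\log n$. Running times assume real arithmetic and exact sampling.

**Theorem 1.** *Let $\epsilon,\eta\in(0,1]$ and $\delta\in[0,1/2]$. There are $h=O(1/\eta)$, $K=\tilde O((D+\eta^{-4})/\epsilon)$, and an $(\epsilon,\delta)$-differentially private algorithm that runs in time $n^{O(1/\eta^2)}\mathrm{poly}(d)$ and outputs a set $Y\subset\mathbb R^d$ with $|Y|\le n$. With probability at least $1-1/n$, simultaneously for all $m\ge K$ and all $m$-spread $w$, some $c\in\mathsf{avg}_h(Y)$ satisfies*
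$$\|c-\mu_w\|^2\le\left(\eta+\frac Km\right)\max\{\sigma_w,1/n\}^2.$$
*In particular, every $S$ with $|S|\ge K$ has a candidate $c$ with*
$$\mathcal L(S,c)\le\left(1+\eta+\frac K{|S|}\right)\mathcal L(S,\mu_S)+\frac{2|S|}{n^2}.$$

Section 6 gives applications and Section 7 gives the lower bounds. We do not claim that the term $\eta^{-4}$ or the running time is optimal, and our constants are large.

**Borrowed Techniques:** Charging each individual only for the releases it affects goes back to Gupta et al. (2010); see also Kaplan et al. (2021) and Feldman & Zrnic (2021). Our threshold test is a variant of the subsampled test of Ghazi et al. (2024). Our hitting sets use weight doubling (Littlestone, 1988; Brönnimann & Goodrich, 1995).

Under approximate privacy, comparable hitting sets follow from the relative-error query release of Ghazi et al. (2025), who also finish a constant fraction of the data in each phase. Their method enumerates the domain, so on a grid in $\mathbb R^d$ it takes exponential time. Our main work is to construct, privately, a domain of polynomial size that retains the means of all large subsets. We use an energy argument in the style of matching pursuit (Mallat & Zhang, 1993), and end with greedy approximation (Jones, 1992). Standard privacy facts are as in Dwork & Roth (2014).

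## 2. Why One Partition Is Not Enough

A first attempt is to partition the data privately, release the cell means, and take their averages. Consider $n=q^2$ points
$$x_{ab}=(u_a+v_b)/\sqrt2,\qquad a,b\in[q],$$
where the $u_a$ and $v_b$ form an unknown orthonormal system. Rows and columns are equally good clusters, each with variance $(1-1/q)/2$.

Suppose the partition chooses the rows. Every average of row means has $v$-component $\bar v/\sqrt2$, where $\bar v$ is the mean of the $v_b$. Its squared distance from any column mean is at least $(1-1/q)/2$, so its ratio on that column is at least 2. Shrinking the cells does not help, since a cell of diameter below 1 holds at most one point.

Each point here must contribute to two overlapping clusters. In general it lies in exponentially many, and it cannot pay for all of them.

The example also suggests a remedy. Once the row means are subtracted, each column consists of identical residuals and is easy to find. We will repeatedly release and subtract the mean of a group of aligned residuals. The privacy charge of each step is proportional to the squared length it is guaranteed to remove, so the average point pays only a constant in total.

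## 3. Private Tests and Hitting Sets

### 3.1. Parameters

Let $\gamma\le1/256$ be a power of two with $\gamma=\Theta(\sqrt\eta)$, with a small enough implied constant. Put
$$h=\gamma^{-2},\qquad L=\lceil\log_2n\rceil+1,\qquad(\epsilon_0,\delta_0)=\frac{(\epsilon,\delta)}{(L+1)(L+2)},\qquad\ell=C_0h^2\log n,$$
where $C_0$ is a large constant. Let $K_0\ge2048\ell^2/\epsilon_0$ be an integer large enough for Theorem 6. We will see that $K_0=\tilde O((D+\eta^{-4})/\epsilon)$ suffices. Put $K_1=64LK_0$, and let $K$ be a large constant times $(L+1)K_1$.

Theorem 1 is vacuous if $K>n$. We therefore assume $K\le n$, so that $d$, $1/\eta$ and $1/\epsilon$ are polynomially bounded in $n$.

### 3.2. Threshold Tests

A *session* produces a public transcript consisting of answers to tests and side messages. A test is a pair $(T,M)$, where $T$ is a set of participants and $M\ge K_0$. We require three things.

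- The past transcript determines the type of the next message and the value of $M$.
- Membership of $i$ in $T$ depends only on $i$'s own input and the past transcript.
- For every possible input and transcript, a participant belongs to at most $\ell$ tests answered *yes*.

**Algorithm 1** (`test`). Let $\pi=\epsilon_0/2$, $\lambda=1/(16\ell)$ and $f(s)=1/(1+e^{-s})$.

1. At the start of the session, draw independent secret bits $Z_i$ with $\Pr(Z_i=1)=\pi/(1+\pi)$.
2. On a test $(T,M)$, put $\tau=\pi M/32$ and $Z(T)=\sum_{i\in T}Z_i$. Answer *yes* with probability $f(\lambda(Z(T)-\tau))$.

Side messages may depend on the data and the past transcript, but do not otherwise use $Z$. The likelihood of a transcript $\mathsf t$ is therefore the product of the conditional likelihoods of its side messages and the factor
$$F_X(\mathsf t)=\mathbb E_Z\prod_{\text{tests}}\Pr(\text{recorded answer}\mid Z,\text{past}).$$

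**Theorem 2.** *For neighboring inputs $X,X'$ and every transcript, $F_{X'}(\mathsf t)/F_X(\mathsf t)\in[e^{-\epsilon_0/2},e^{\epsilon_0/2}]$.*

*Proof.* Changing $Z_i$ from 0 to 1 affects only the tests containing $i$. It multiplies their *yes* and *no* probabilities, respectively, by
$$\frac{f(s+\lambda)}{f(s)}\in[1,e^\lambda],\qquad\frac{1-f(s+\lambda)}{1-f(s)}=\frac1{1+(e^\lambda-1)f(s)}\in[e^{-2\lambda f(s)},1].\tag{1}$$
The product of these factors is at most $e^{\lambda\ell}\le2$. Suppose $X'$ has the extra participant $i$. Averaging over $Z_i$ places the ratio between $\frac1{1+\pi}\ge e^{-\pi}$ and $\frac{1+2\pi}{1+\pi}\le e^\pi$. □

Our tests are adaptive, and we need them to be accurate about unsampled participants too. Call an answer *wrong* if it is *no* with $|T|\ge M$, or *yes* with $|T|\le M/512$.

**Theorem 3.** *For each $j$, the $j$-th test is answered wrongly with probability at most $4ne^{-\ell}$.*

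*Proof.* Among the earlier tests containing $i$, let $\Phi_i$ be the sum of the *yes* probabilities and $N_i\le\ell$ the number of *yes* answers. Given $Z$, the process $2^{-N_i}e^{\Phi_i/2}$ is a supermartingale. Hence $\Pr(\Phi_i>4\ell)\le2^\ell e^{-2\ell}\le e^{-\ell}$. Let $B$ be the event that some $\Phi_i$ exceeds $4\ell$, so that $\Pr(B)\le ne^{-\ell}$.

Condition on the past transcript $\mathsf t$, which fixes $T$ and $M$. By (1), changing one bit of a value $z$ of $Z$ from 0 to 1 multiplies its conditional probability by at most $2\pi$. If $(z,\mathsf t)\notin B$, the multiplier is at least $\pi e^{-8\lambda\ell}\ge\pi/2$.

Put $\alpha_a=\Pr(Z(T)=a\mid\mathsf t)$ and $\beta_a=\Pr(Z(T)=a,\,B\mid\mathsf t)$. Counting single-bit changes inside $T$ in two ways gives
$$\frac\pi2(|T|-a)(\alpha_a-\beta_a)\le(a+1)\alpha_{a+1}\le2\pi|T|\alpha_a.$$

- If $|T|\ge M$, then $\alpha_a\le\alpha_{a+1}/2+\beta_a$ whenever $a+1\le4\tau$. Iterating and summing gives $\Pr(Z(T)\le2\tau\mid\mathsf t)\le2^{2-2\tau}+2\Pr(B\mid\mathsf t)$.
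- If $|T|\le M/512$, then $\alpha_{a+1}\le\alpha_a/2$ whenever $a+1\ge\tau/4$. Hence $\Pr(Z(T)\ge\tau/2\mid\mathsf t)\le2^{1-\tau/4}$.

Outside these events, the answer is wrong with probability at most $e^{-\lambda\tau/2}$. Since $\tau\ge32\ell^2$, the conditional probability of a wrong answer is at most $2e^{-\ell}+2\Pr(B\mid\mathsf t)$. Averaging over $\mathsf t$ finishes the proof. □

### 3.3. Hitting Sets

Let $U$ be a public set with $\log_2|U|+1\le\ell$, and let $\mathcal R$ be a public family of nonempty subsets of $U$. Each participant holds an element $y_i\in U$. A range $R\in\mathcal R$ is *heavy* if at least $K_0$ participants have $y_i\in R$.

**Algorithm 2** (`hit`).

1. Start a session and give each $y\in U$ weight $\omega(y)=1/|U|$.
2. Process each $R\in\mathcal R$ in turn. While $\omega(R)<1$, test $(\{i:y_i\in R\},K_0)$. On *yes*, double all weights in $R$. On *no*, move to the next range.
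3. Select each $y\in U$ independently with probability $\min\{1,\ell\omega(y)\}$. Output the selected set if its size is at most $\epsilon_0n$, and the empty set otherwise.

**Theorem 4.** *Algorithm 2 is $\epsilon_0$-differentially private and makes at most $\ell|\mathcal R|$ tests.*

*Proof.* An element is doubled only while its weight is below 1, hence at most $\ell$ times. Likewise each range is tested at most $\ell$ times. Theorem 2 therefore applies, and Step 3 is post-processing. □

**Theorem 5.** *If no answer is wrong, the output meets every heavy range, except with probability $(|\mathcal R|+1)e^{-\ell}$ over Step 3.*

*Proof.* A heavy range ends with weight at least 1, so the selected set misses it with probability at most $e^{-\ell}$.

Each *yes* involves more than $K_0/512$ participants, so there are at most $512n\ell/K_0$ such answers. Each adds less than 1 to the total weight. The expected size of the selected set is thus at most $513n\ell^2/K_0$. By a Chernoff bound, its size exceeds $1026n\ell^2/K_0\le\epsilon_0n$ with probability at most $e^{-\ell}$. □

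## 4. Private Dictionary

In this section each participant holds a vector $g_i$ with $\|g_i\|\le1$. We release a dictionary of vectors called *atoms*, and approximate each $g_i$ by a short sum $\hat g_i$ of atoms. Individual errors may stay large, but they will nearly cancel on every large subset.

### 4.1. Releasing One Atom

The routine $\mathtt{mean}_b$, for $b\in[\gamma,1]$, takes a multiset $T$ of vectors in the unit ball.

If $\delta>0$, it adds noise $\mathcal N(0,(\varsigma/b)^2I_{d+1})$ to $\sum_{e\in T}(e,1)$, where $\varsigma=20\sqrt{\ln(1/\delta_0)}/\epsilon_0$. It then divides the first $d$ coordinates by the last.

If $\delta=0$, it uses Theorem 1.2 of Hopkins et al. (2022). That theorem gives a polynomial-time estimator that is $\epsilon'$-private under replacement of one sample. Given $N$ independent samples from a distribution with mean of norm at most $R$ and covariance $\preceq I$, it has error at most $\alpha$ with probability $1-\beta$, provided that, up to logarithmic factors,
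$$N\gtrsim\frac{d+\log(1/\beta)}{\alpha^2\epsilon'}+\frac{d\log R+\min(d,\log R)\log(1/\beta)}{\epsilon'}.$$
Our routine pads $T$ with zeros to size at least $N$ and draws $N$ elements with replacement. It runs the estimator on them with $\epsilon'=\epsilon_0b^2/54$, rescaled as in the next proof.

**Theorem 6.** *If $\delta=0$, then $\mathtt{mean}_b$ is $(\epsilon_0b^2/18)$-differentially private. For any constants $C_1,C_2$, a choice $K_0=\tilde O((D+\eta^{-4})/\epsilon)$ ensures the following in both cases. If*
$$|T|\ge\frac{K_0}{512b^2}\qquad\text{and}\qquad\frac1{|T|}\sum_{e\in T}ee^\top\preceq C_1b^2\log n\cdot I,$$
*then the output is within $b/2$ of the mean of $T$, except with probability $n^{-C_2}$.*

*Proof.* Let $\delta=0$. The sampling distributions of neighboring inputs have total variation distance at most $1/N$. So they share a mixture component $P_0$ of weight $1-1/N$. For either input, the number of draws from the remaining component is $J\sim\mathrm{Bin}(N,1/N)$.

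By group privacy, the probability of any output event is between $\mathbb Ee^{-\epsilon'J}\ge e^{-\epsilon'}$ and $\mathbb Ee^{\epsilon'J}\le e^{2\epsilon'}$ times its probability under samples from $P_0$. The routine is therefore $3\epsilon'$-private.

For accuracy, divide the vectors by $b\sqrt{C_1\log n}$, and take $\alpha=1/(2\sqrt{C_1\log n})$, $R=n^{O(1)}$ and $\beta=n^{-C_2}$. Then $N=\tilde O(d/(\epsilon_0b^2))$ suffices. Choose $K_0\ge512b^2N$, so that no padding occurs under the hypothesis.

Now let $\delta>0$. Except with probability $n^{-C_2}$, the noise $\xi$ has norm $\tilde O(D/(\epsilon_0b))$. Choose $K_0$ so that this bound is at most $b|T|/6$. The error of the quotient is then at most $\sqrt2\|\xi\|/(|T|-\|\xi\|)\le b/2$. □

### 4.2. Building the Dictionary

Let $p=\Theta(h^2\log n)$. Obtain a set $V$ of unit vectors by normalizing the nonzero points of $p^{-1/2}\mathbb Z^p\cap\mathcal B(0,3/2)$. Then $|V|=2^{O(p)}$, and every $y\in\mathbb R^p$ has some $v\in V$ with $\langle y,v\rangle\ge\|y\|/2$.

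**Algorithm 3** (`dictionary`). Run $L$ epochs, each a new session. At the start of an epoch, every unfinished participant becomes *live*, with residual $e_i=g_i$ and an account equal to 0. Perform at most $4nh+1$ rounds of the following steps.

1. Publish a fresh $p\times d$ matrix $G$ with independent $\mathcal N(0,1/p)$ entries.
2. For levels $b=1,\frac12,\dots,\gamma$ in this order, and for each $v\in V$, test
$$T=\{i\text{ live}:\langle Ge_i,v\rangle\ge b\},\qquad M=K_0/b^2.$$
Stop at the first *yes*. If there is none, end the epoch.
3. Publish the atom $u=\mathtt{mean}_b(\{e_i:i\in T\})$.
4. For each $i\in T$, replace $e_i$ by $e_i-u$ unless this increases its norm, and add $b^2$ to its account. If the account is now at least 8, then $i$ stops being live.

Participants live at the end of an epoch are *finished*, with $\hat g_i=g_i-e_i$. Those who never finish get $\hat g_i=0$. The vectors $\hat g_i$ are not published.

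Accounts never exceed 9, so a participant is in at most $9h\le\ell$ tests answered *yes* per epoch. Each $\hat g_i$ is a sum of at most $9h$ atoms and satisfies $\|g_i-\hat g_i\|\le1$. It depends only on $g_i$ and the transcript.

**Theorem 7.** *Each epoch of Algorithm 3 is $(\epsilon_0,\delta_0)$-differentially private.*

*Proof.* Fix a transcript and two inputs differing in participant $i$. All other participants have the same states under both inputs. The input to $\mathtt{mean}_b$ therefore differs only in rounds that charge $i$, and these rounds have $\sum b^2\le9$.

If $\delta=0$, they contribute at most $\epsilon_0/2$ to the log-likelihood ratio, by Theorem 6.

If $\delta>0$, include the noisy sums in the transcript. Each shift between the two inputs is determined by the past and has squared norm at most 2. The squared shifts, divided by the noise variances, sum to at most $18/\varsigma^2$. By the Gaussian martingale tail bound, under either input their contribution is at most
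$$9/\varsigma^2+6\sqrt{\ln(1/\delta_0)}/\varsigma\le\epsilon_0/2,$$
except with probability $\delta_0$.

In both cases the tests contribute at most $\epsilon_0/2$ more, by Theorem 2. □

Call a run *good* if no test is answered wrongly, no call to $\mathtt{mean}_b$ violates the accuracy guarantee of Theorem 6, and in every round
$$|\langle Ge_i,Ge_j\rangle-\langle e_i,e_j\rangle|\le\gamma^2/2\quad\text{for all live }i,j.\tag{2}$$
Since $G$ is fresh, the Johnson–Lindenstrauss lemma gives (2) except with probability $n^{-C_2}$ per round.

**Theorem 8.** *In a good run, all weights $w_i\in[0,1/m]$ on the participants, with total $P=\sum_iw_i$, satisfy*
$$\Big\|\sum_iw_i(g_i-\hat g_i)\Big\|\le3\gamma P+\sqrt{K_1P/m}.$$

*Proof.* **Negative answers.** Suppose that in some round all tests at levels at least $a$ were answered *no*, where $a\in\{2,1,\dots,\gamma\}$. We claim that every set $S$ of live participants satisfies
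$$\Big\|\sum_{i\in S}e_i\Big\|\le3a|S|+8\sqrt{K_0|S|}.\tag{3}$$
Fix $v\in V$, and let $s_j$ be the $j$-th largest value of $\langle Ge_i,v\rangle$. By (2), $s_j<2$. If $s_j\ge a$, take the level $b\ge a$ with $b\le s_j<2b$. Its answer shows that $j<K_0/b^2$. So in all cases $s_j\le a+2\sqrt{K_0/j}$.

Summing over $j\le|S|$ and choosing the best $v$ gives $\|G\sum_Se_i\|\le2a|S|+8\sqrt{K_0|S|}$. By (2), removing $G$ increases the norm by at most $\gamma|S|$. This proves (3).

**Positive answers.** Suppose the first *yes* of a round has level $b$ and set $T$. Then $|T|>K_0/(512b^2)$, and (3) holds with $a=2b$.

For a unit vector $y\in\mathbb R^d$, apply (3) to the $j$ members of $T$ with the largest $\langle e_i,y\rangle$. The $j$-th largest value is then at most $6b+8\sqrt{K_0/j}$. Doing the same for $-y$ gives
$$\sum_{i\in T}\langle e_i,y\rangle^2\le144b^2|T|+256K_0(1+\ln n)\le C_1b^2|T|\log n$$
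for an absolute constant $C_1$.

Theorem 6 thus applies, and $\|u-\nu\|\le b/2$, where $\nu$ is the mean residual of $T$. Also $\|G\nu\|\ge b$, so (2) gives $\|\nu\|^2\ge b^2/2$. Step 4 therefore decreases $\sum_i\|e_i\|^2$ by at least
$$\sum_{i\in T}\left(\|e_i\|^2-\|e_i-u\|^2\right)=|T|\left(\|\nu\|^2-\|u-\nu\|^2\right)\ge\frac{b^2|T|}4.$$

**Counting.** In an epoch with $n'$ participants, the last inequality shows that the accounts total at most $4n'$. So at most $n'/2$ participants stop being live. There are also at most $4nh$ rounds with a *yes*, so the epoch ends with a round of *no* answers. Its finished participants satisfy (3) with $a=\gamma$.

After $L$ epochs everyone is finished. Splitting an arbitrary set $S$ by epoch and using Cauchy–Schwarz gives
$$\Big\|\sum_{i\in S}(g_i-\hat g_i)\Big\|\le3\gamma|S|+\sqrt{K_1|S|}.$$
Apply this to $S_t=\{i:w_i>t\}$ and integrate over $t\in[0,1/m]$. We have $\int|S_t|\,dt=P$ and $\int\sqrt{|S_t|}\,dt\le\sqrt{P/m}$, which completes the proof. □

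## 5. From Dictionaries to Centroid Sets

Theorem 8 gives an absolute error, whereas we need an error proportional to the spread of each subset. We therefore build one dictionary for each scale $r_j=2^{1-j}$, $0\le j\le L$. Each scale supplies the *anchors* from which residuals are measured at the next scale. Ties are broken by a fixed public order.

**Algorithm 4** (`centroids`). Set $A_0=\{0\}$. Perform Steps 1–3 for $j=0,\dots,L$, and then Steps 4–5.

1. Let $I_j=\{i:\mathrm{dist}(x_i,A_j)\le9r_j\}$. For $i\in I_j$, let $a_i$ be the nearest point of $A_j$. Run `dictionary` on the vectors $g_i=(x_i-a_i)/(9r_j)$.
2. Give each $i\in I_j$ the unpublished *surrogate* $y_i^j=a_i+9r_j\hat g_i$. It belongs to the public set
$$U_j=A_j+9r_j\cdot\{\text{sums of at most }9h\text{ atoms of this scale}\}.$$
3. Let $W_j=\mathsf{avg}_{38^2}(U_j)$, and let each data point hold its nearest element of $W_j$. Run `hit` with the ranges $W_j\cap\mathcal B(y,3r_j)$, $y\in W_j$. Let $A_{j+1}$ be the output together with $0$.
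4. Put $U=\bigcup_jU_j$ and
$$\mathcal P=\{(t+1)\mu'-y_1-\dots-y_t:\ 0\le t<h,\ \mu'\in\mathsf{avg}_h(U),\ y_1,\dots,y_t\in U\}.$$
5. For each $j$, run `hit` on the surrogates $y_i^j\in U_j$. The ranges are all nonempty intersections of $U_j$ with closed balls centered in $\mathcal P$. Output the union $Y$ of the results.

**Theorem 9.** *Algorithm 4 is $(\epsilon,\delta)$-differentially private, outputs at most $n$ points, and runs in time $n^{O(h^2)}\mathrm{poly}(d)$. With probability at least $1-1/n$, all its dictionary runs are good and all its hitting sets meet their heavy ranges.*

*Proof.* There are $n^{O(1)}$ anchors and atoms. Hence $U_j$ and $W_j$ have size $n^{O(h)}$, while $V$ and $\mathcal P$ have size $n^{O(h^2)}$. Each center in $\mathcal P$ defines at most $|U_j|$ ranges. This bounds the running time and shows that the total number of ranges and tests is $n^{O(h^2)}$.

These exponents do not depend on $C_0$. For large $C_0$, the size requirement of Algorithm 2 therefore holds, and the failure probabilities in Theorems 3 and 5 sum to at most $1/(2n)$. There are $n^{O(1)}$ dictionary rounds, so for large $C_2$ the remaining failure probabilities also sum to at most $1/(2n)$. The output has size at most $(L+1)\epsilon_0n\le n$.

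There are $(L+1)(L+2)$ sessions. In each, an individual's participation and input depend only on its own point and earlier transcripts. Privacy follows from Theorems 4 and 7 by adaptive composition. □

For the rest of this section, assume the success event of Theorem 9. All remaining arguments are deterministic, so they apply to all subsets at once. Call a ball *dense* if it contains at least $72^2K_1$ data points.

**Theorem 10.** *If $0\le j\le L$ and $\mathcal B(z,r_j)$ is dense, then $\mathrm{dist}(z,A_j)\le8r_j$. In particular, all data points in this ball belong to $I_j$.*

*Proof.* For $j=0$ we have $\|z\|\le3$. Assume the claim for $j$, write $r=r_j$, and suppose $\mathcal B(z,r/2)$ is dense. Let $T$ be its set of data points. By induction, $T\subseteq I_j$.

By Theorem 8, the mean of the surrogates of $T$ differs from $\mu_T$ by at most $9r(3\gamma+1/72)\le r/4$. Every such surrogate is within $9.5r$ of $z$. By sampling, some $y\in W_j$ is within $9.5r/38=r/4$ of their mean. Hence $\|y-z\|\le r$.

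Each point of $T$ is within $3r/2$ of $y$, so the element it holds lies in $\mathcal B(y,3r)$. This range is heavy. It therefore contains a point of $A_{j+1}$, which is within $4r=8r_{j+1}$ of $z$. □

*Proof of Theorem 1.* Only accuracy remains. Fix an $m$-spread $w$ with $m\ge K$, and put
$$\mu=\mu_w,\qquad s=\max\{\sigma_w,1/n\}\le1,\qquad\theta=\gamma+\sqrt{(L+1)K_1/m}.$$
All implied constants below are absolute.

**Passing to surrogates.** By Markov's inequality, $\mathcal B(\mu,2s)$ has weight at least $3/4$. It thus contains at least $3m/4$ points and is dense. Let $j(i)$ be the largest index with $r_{j(i)}\ge\max\{2s,\|x_i-\mu\|\}$. Theorem 10 gives $i\in I_{j(i)}$, so $y_i=y_i^{j(i)}$ is defined.

Let $P_j$ be the total weight of the points with $j(i)=j$. Since $r_L\le s$, we have $r_{j(i)}\le2\max\{2s,\|x_i-\mu\|\}$. Therefore $\sum_jP_jr_j^2\le20s^2$. Since $\|y_i-\mu\|\le10r_{j(i)}$, it follows that $\sum_iw_i\|y_i-\mu\|^2=O(s^2)$.

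Let $\bar y=\sum_iw_iy_i$. Applying Theorem 8 at each scale, and then Cauchy–Schwarz, gives
$$\|\bar y-\mu\|\le\sum_j9r_j\left(3\gamma P_j+\sqrt{K_1P_j/m}\right)=O(\theta s).\tag{4}$$
By sampling, there is $\mu'\in\mathsf{avg}_h(U)$ with
$$\|\mu'-\bar y\|=O(\gamma s),\qquad\sum_iw_i\|y_i-\mu'\|^2=O(s^2).\tag{5}$$

**Passing to $Y$.** We choose $\hat y_1,\dots,\hat y_h\in Y$ greedily. After $t<h$ choices, put
$$\Delta_t=\sum_{a\le t}(\hat y_a-\mu'),\qquad z=\mu'-\Delta_t.$$
Since $Y\subseteq U$, we have $z\in\mathcal P$. Let $\hat y_{t+1}$ be the point of $Y$ nearest to $z$, so that $\|\Delta_{t+1}\|=\mathrm{dist}(z,Y)$.

To bound this distance, consider each scale $j$. Among the indices with $j(i)=j$, discard the $K_0$ whose surrogates are closest to $z$, or all of them if there are fewer. The total discarded weight is
$$q\le(L+1)K_0/m\le\min\{\theta^2,1/2\}.$$
For each kept index $i$, the ball $\mathcal B(z,\|y_i-z\|)$ is heavy at scale $j(i)$, so it meets $Y$. In particular $Y$ is nonempty. Averaging over the kept indices gives
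$$\|\Delta_{t+1}\|^2\le\frac1{1-q}\sum_{i\text{ kept}}w_i\|\Delta_t+y_i-\mu'\|^2.$$
By (5), and by Cauchy–Schwarz on the discarded indices,
$$\Big\|\sum_{i\text{ kept}}w_i(y_i-\mu')\Big\|=O(\gamma s+\sqrt q\,s)=O(\theta s).$$
Expanding the square, we obtain an absolute constant $C_3$ with
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+C_3\theta s\|\Delta_t\|+C_3s^2.$$

Let $\Delta^*=\max_{t\le h}\|\Delta_t\|$. Summing gives $(\Delta^*)^2\le C_3h(\theta s\Delta^*+s^2)$, so $\Delta^*=O(h\theta s+\sqrt h\,s)$. The average $c$ of $\hat y_1,\dots,\hat y_h$ thus satisfies $\|c-\mu'\|=\|\Delta_h\|/h=O(\theta s)$. Together with (4) and (5), this yields
$$\|c-\mu\|^2=O\left(\gamma^2+\frac{(L+1)K_1}m\right)s^2.$$
By the choices of $\gamma$ and $K$, the right side is at most $(\eta+K/m)s^2$. □

## 6. Extensions

Let $C$ consist of the origin and the projections of $\mathsf{avg}_h(Y)$ onto the unit ball. Projection does not increase the distance to any mean, so Theorem 1 holds for $C$. The accuracy statements below assume its success event.

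### 6.1. All Clusterings at Once

**Theorem 11.** *For every $k$ and all disjoint subsets $S_1,\dots,S_k$, there are $c_1,\dots,c_k\in C$ with*
$$\sum_j\mathcal L(S_j,c_j)\le(1+\eta)\sum_j\mathcal L(S_j,\mu_{S_j})+kK+2/n.$$

*Proof.* A cluster with fewer than $K$ points has loss at most $K$ at the origin. For the other clusters, use Theorem 1 and $\mathcal L(S_j,\mu_{S_j})\le|S_j|$. □

In the terminology of Balcan et al. (2017), $C$ is a $(1+\eta,O(kK))$-approximate candidate set. It lies in the original space, and it works for every $k$ and every constraint on the partition.

For example, take $k$-means with a given number of outliers, or with a uniform capacity of at least $\lceil n/k\rceil$. The loss of fixed centers in $C$ has sensitivity at most 4. With a further budget $\epsilon$, the exponential mechanism on $C^k$ achieves $(1+\eta)\mathsf{OPT}+O(kK)$ with high probability, in time $n^{O(k/\eta)}$.

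### 6.2. Medians

**Theorem 12.** *Every $S$ with $|S|\ge2K/\eta^2$ has some $c\in C$ with*
$$\sum_{i\in S}\|x_i-c\|\le(1+2\eta)\min_g\sum_{i\in S}\|x_i-g\|+2.$$

*Proof.* Let $m=|S|$, let $g$ be a minimizer, and write its cost as $mR$. For $i\in S$, put $t_i=\|x_i-g\|+\eta(R+1/n)$. Let $H=\sum_i1/t_i$ and $w_i=1/(Ht_i)$.

By Cauchy–Schwarz, $H\ge m/(2(R+1/n))$. Hence $w_i\le2/(\eta m)\le\eta/K$. Also $H\le mn/\eta$, and $H\sigma_w^2\le\sum_i\|x_i-g\|^2/t_i\le mR$. Theorem 1 now gives $c$ with
$$\sum_i\frac{\|x_i-c\|^2}{t_i}\le(1+2\eta)H\sigma_w^2+\frac{2\eta H}{n^2}\le(1+2\eta)mR+2.$$
To finish, sum the inequalities $2\|x_i-c\|\le\|x_i-c\|^2/t_i+t_i$ and use $\sum_it_i\le(1+\eta)mR+1$. □

### 6.3. Means of Many Subpopulations

Suppose $Q$ subpopulations are specified adaptively after $C$ is released. Each is defined by a predicate on individual records, which may use attributes other than $x_i$.

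**Theorem 13.** *Let $\delta>0$. With a further budget $(\epsilon,\delta)$ and with probability $1-1/n$, we can estimate the mean of each queried $S$ with $|S|\ge K/\eta$ to within*
$$\sqrt{2\eta}\max\{\sigma_S,1/n\}+O\left(\frac{\sqrt{Q\log(1/\delta)}\,\log(nQ)}{\eta\epsilon|S|}\right).$$

*Proof.* Apply the exponential mechanism on $C$ with score $-\|\sum_{i\in S}(x_i-c)\|$, which has sensitivity 2. Advanced composition allows a budget $\Theta(\epsilon/\sqrt{Q\log(1/\delta)})$ per query. The bound follows from $\log|C|=O(\eta^{-1}\log n)$ and a union bound over the queries. □

For fixed accuracy and privacy, the required group size thus grows as $\sqrt d+\sqrt Q$, up to logarithms. Adding independent Gaussian noise to each mean requires size $\sqrt{dQ}$.

## 7. Lower Bounds

Call $C$ an *$(m,\xi)$-centroid set* if every $S$ with $|S|\ge m$ has some $c\in C$ with $\|c-\mu_S\|^2\le\xi\max\{\sigma_S,1/n\}^2$. Theorem 1 achieves $\xi=\eta+K/m$.

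We first show that the second term is necessary. Let $D_0=d$ if $\delta=0$, and $D_0=\sqrt d$ otherwise.

**Theorem 14.** *There is a constant $c_0>0$ with the following property. Let $\epsilon\le1/3$, $\delta=o(1/n)$, $D_0\ge1/c_0$, $\xi\le c_0$ and $n\ge\max\{m,D_0/\epsilon\}$. Suppose an $(\epsilon,\delta)$-differentially private algorithm outputs at most $e^{c_0D_0}$ points, which form an $(m,\xi)$-centroid set with probability at least $0.9$. Then $\xi\ge c_0D_0/(\epsilon m)$.*

*Proof.* We use Lemma 5.1 of Bassily et al. (2014). It concerns estimators of the mean of $j$ points in the unit ball that are $(\epsilon',\delta')$-private under replacement, with $\epsilon'\le1$ and $\delta'=o(1/j)$. On some input, any such estimator has error $\Omega(\min\{1,D_0/(\epsilon'j)\})$ with probability at least $1/3$.

Suppose $\xi m<c_0D_0/\epsilon$, and let $j=\lceil D_0/\epsilon\rceil$. Given $j$ points with mean $\nu$, pad them with zeros to $m'=\max\{m,j\}$ points and run the algorithm. The padded set has mean $j\nu/m'$ and variance at most $j/m'$. With probability $0.9$, some candidate therefore satisfies
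$$\|(m'/j)c-\nu\|^2\le\xi m'/j\le c_0.$$

Select a rescaled candidate by the exponential mechanism, with budget $\epsilon$ and score $-\|m'c-j\nu\|$, which has sensitivity 2. With probability $0.9$, this adds error $O((c_0D_0+1)/(\epsilon j))=O(c_0)$.

The resulting estimator is $(3\epsilon,4\delta)$-private under replacement, and has error $O(\sqrt{c_0})$ with probability $0.8$. For small $c_0$, this contradicts the cited bound. □

For fixed $\eta$, Theorem 14 covers lists of our size once $d$ exceeds a suitable multiple of $\log^2n$. The size itself is necessary even without privacy, by a standard basis-vector argument (compare Bhattacharya et al., 2018).

**Theorem 15.** *Let $t=\lfloor1/(5\xi)\rfloor\ge1$ and $n=Nm$, with $d\ge N\ge(2t)^4$. For some dataset, every $(m,\xi)$-centroid set has at least $(n/m)^{t/4}$ points.*

*Proof.* Take $m$ copies of each of $N$ basis vectors. A $t$-element set $J\subseteq[N]$ defines a cluster with mean $\mathbf 1_J/t$ and variance at most 1. If $|J\cap J'|\le t/2$, the two means have squared distance at least $1/t>4\xi$, so they need different candidates.

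At most $2^tN^{t/2}$ sets share more than $t/2$ elements with a given one. Greedy selection therefore finds at least
$$\frac{(N/t)^t}{2^tN^{t/2}}\ge N^{t/4}$$
sets whose pairwise intersections have size at most $t/2$. □

Taking $\xi=2\eta$ and $m=\lceil K/\eta\rceil\le n^{1-\Omega(1)}$ shows that the size $n^{O(1/\eta)}$ in Theorem 1 is optimal up to the constant in the exponent.

## References

Balcan, M.-F., Dick, T., Liang, Y., Mou, W., and Zhang, H. Differentially private clustering in high-dimensional Euclidean spaces. In *ICML*, 2017, with supplementary material.

Bassily, R., Smith, A., and Thakurta, A. Differentially private empirical risk minimization: Efficient algorithms and tight error bounds. *arXiv:1405.7085*, 2014.

Bhattacharya, A., Jaiswal, R., and Kumar, A. Faster algorithms for the constrained k-means problem. *Theory of Computing Systems*, 2018.

Brönnimann, H. and Goodrich, M. T. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 1995.

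Dupré la Tour, M., Henzinger, M., and Saulpic, D. Making old things new: A unified algorithm for differentially private clustering. *arXiv:2406.11649*, 2024.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

Feldman, V. and Zrnic, T. Individual privacy accounting via a Rényi filter. In *NeurIPS*, 2021.

Ghazi, B., Kumar, R., and Manurangsi, P. Differentially private clustering: Tight approximation ratios. *arXiv:2008.08007*, 2020.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., and Sealfon, A. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In *ICML*, 2024.

Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P., and Sachdeva, S. PREM: Privately answering statistical queries with relative error. *arXiv:2502.14809*, 2025.

Gupta, A., Ligett, K., McSherry, F., Roth, A., and Talwar, K. Differentially private combinatorial optimization. In *SODA*, 2010.

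Hopkins, S. B., Kamath, G., and Majid, M. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. In *STOC*, 2022. arXiv:2111.12981.

Inaba, M., Katoh, N., and Imai, H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*, 1994.

Jones, L. K. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 1992.

Kaplan, H. and Stemmer, U. Differentially private k-means with constant multiplicative error. *arXiv:1804.08001*, 2018.

Kaplan, H., Mansour, Y., and Stemmer, U. The sparse vector technique, revisited. In *COLT*, 2021.

Kumar, A., Sabharwal, Y., and Sen, S. Linear-time approximation schemes for clustering problems in any dimensions. *Journal of the ACM*, 2010.

Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

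Mallat, S. and Zhang, Z. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 1993.

Matoušek, J. On approximate geometric k-clustering. *Discrete & Computational Geometry*, 2000.

*Pure privacy for structured problems in polynomial time.* arXiv:2612.34609, 2026.
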